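\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BC}{\mathbf{C}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BI}{\mathbf{I}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\oH}{\overline{H}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\onu}{\overline{\nu}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
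\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Eigenvalue statistics of volatility models with independent rows: an exact criterion for a universal spectral tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sample covariance matrix of $T$ independent observations of $S$ returns, with $T/S\to y\in(0,\infty)$. The returns within one observation are uncorrelated and have unit variance, but they may depend on each other in any way. Let $H$ be the law of their cross-sectional mean square, and suppose that its tail $\oH$ never vanishes. We prove that the limiting spectral distribution has tail asymptotic to $y\oH(yE)$ for every dependence structure if and only if
\[
\int_{(E/2,E]}\frac{E}{E+(E-r)^2}\,dH(r)=o\big(\oH(E)\big).
\]
Every power law satisfies this condition. A log-normal $H$ satisfies it exactly when the variance of the logarithm exceeds $\log 2$. For identically distributed observations with power-law $H$, the $o(T)$ largest eigenvalues are asymptotic, after scaling, to the largest cross-sectional mean squares. For log-normal $H$ we find the exact factor by which dependence can inflate the largest eigenvalue. The main tool is a dimension-free inequality for the number of eigenvalues above a given level.
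\end{abstract}

\section{Introduction}

The spectrum of a large sample covariance matrix is well understood when the coordinates of each observation are independent. Much less is known when they are only uncorrelated. The difference matters for stock returns, which tend to be large at the same time even when their correlations are small. Maltsev and Malysheva \cite{MM} note that heavy-tailed eigenvalue densities of similar shape are reported in finance, in calcium imaging and in machine learning, and they suggest that a universal phenomenon may lie behind this. We study the tail of the density, and we determine exactly when it is the same for all dependence structures of uncorrelated coordinates.

In the Elliptic Volatility Model (EVM) the vector of returns at time $t$ is $\x_t=s_t\z_t$. The noise $\z_t\in\R^S$ has i.i.d.\ standardised entries, and the scalars $s_t$ are i.i.d.\ and independent of the noise. Write $H$ for the law of $s_t^2$ and $\oH(E):=H((E,\infty))$ for its tail. For re-normalised Student(3) volatility, \cite{MM} computes the limiting spectral distribution $\mu$ and shows that its density decays as $\frac{2}{\pi\sqrt y}E^{-5/2}$; see also \cite{BBP}. After integration this reads
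\begin{equation}\label{e:tail}
\omu(E)\sim y\,\oH(yE),\qquad E\to\infty .
\end{equation}
The same paper proves a Fr\'echet law for the largest eigenvalue when $s_t$ has tail exponent $0<\alpha<4$, $\alpha\ne2$. Both results say that one volatile period produces one large eigenvalue. Both proofs use the independence of the entries of the noise, and real returns are not elliptical \cite{CB}. We therefore drop the product structure.

\begin{definition}\label{d:model}
A \textbf{volatility matrix} is a real $T\times S$ random matrix $\X$ with independent rows $\x_1,\dots,\x_T$, regarded as vectors in $\R^S$. Its sample covariance matrix, volatilities and volatility law are
\[
\BA:=\frac{\X^*\X}{T},\qquad \sigma_t^2:=\frac{\lVert\x_t\rVert^2}{S},\qquad H_T:=\frac1T\sum_{t\le T}\operatorname{Law}(\sigma_t^2).
\]
We consider sequences of such matrices with $T/S\to y\in(0,\infty)$. A sequence is \textbf{uncorrelated} if the rows are i.i.d.\ with mean $0$ and covariance $\BI$. It is \textbf{weakly correlated} if $\sup_T\lVert\Exp\BA\rVert<\infty$.
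\end{definition}

Let $\mu_\BA$ be the empirical spectral measure of $\BA$. By a limiting spectral distribution (LSD) we mean a weak limit point of $\Exp\mu_\BA$. Replacing one row changes the number of eigenvalues above a level by at most one. So, by the bounded differences inequality, an LSD is also an almost sure limit of $\mu_\BA$ along the same subsequence.

The volatility law does not determine the LSD. If $\x_t=\sigma_t\sqrt S\,\bu_t$, with $\bu_t$ independent of $\sigma_t$ and uniform on the sphere, the LSD is a free compound Poisson law, as in the EVM \cite{EK}. If $\bu_t$ is instead a uniformly chosen signed coordinate vector, it is a classical compound Poisson law. Formula \eqref{e:tail} is known in these two cases. In the classical case it holds if and only if $H$ is subexponential, by a theorem of Embrechts, Goldie and Veraverbeke \cite{EGV}. In the free case it was proved for regularly varying tails by Chakrabarty, Chakraborty and Hazra \cite{CCH}, following Hazra and Maulik \cite{HM}. These arguments rely on a convolution structure, which a general uncorrelated sequence does not have.

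Our first result, Theorem \ref{t:main}, concerns a law $H$ with mean one and unbounded support. Formula \eqref{e:tail} holds for all uncorrelated sequences with volatility law $H$ if and only if
\begin{equation}\tag{U}\label{e:U}
J(E):=\int_{(E/2,E]}\frac{E}{E+(E-r)^2}\,dH(r)=o\big(\oH(E)\big),\qquad E\to\infty .
\end{equation}
The kernel has a simple meaning. A row with $\sigma_t^2=r\in(E/2,E]$ can overlap with one other row and so push an eigenvalue of $\X^*\X/S$ above $E$. Up to constants, the kernel is the largest probability of this event that is compatible with zero correlations. All regularly varying tails satisfy \eqref{e:U}. The boundary passes through the other standard family of volatility laws, the log-normal one, where \eqref{e:U} holds exactly when $\operatorname{Var}(\log\sigma_t^2)>\log2$.

Our second subject is the top of the spectrum. Besides \cite{MM}, exact asymptotics are known for i.i.d.\ heavy-tailed entries \cite{ABP}, and for elliptical models with spherical or i.i.d.\ noise and bounded population covariance \cite{DXYZ}. For general dependence there are inequalities which lose constant or logarithmic factors. These include the matrix Chernoff bound \cite{Tropp}, matrix Fuk--Nagaev inequalities \cite{JMSW}, and the bounds of Tikhomirov \cite{Tik}, which assume more than two moments of the one-dimensional marginals. We prove that, for weakly correlated i.i.d.\ rows with power-law volatility, the $k$th largest eigenvalue of $\X^*\X/S$ is asymptotic to the $k$th largest $\sigma_t^2$, uniformly over $k\le o(T)$. A truncated form of the assumption covers infinite variance, so the result contains the Fr\'echet law of \cite{MM}. For uncorrelated rows and log-normal volatility with $\operatorname{Var}(\log\sigma_t^2)=v$, the worst-case limit of the ratio of the largest eigenvalue to $\max_t\sigma_t^2$ is $\max_{m\in\mathbb N}me^{-(m-1)v}$.

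Finally, we allow an unbounded population spectrum. Under regular variation and uniform integrability, the spectral tail has the order of the sum of the population tail and the volatility tail. It is asymptotic to that sum when one of the two terms dominates. Under these assumptions, then, a power-law spectrum has no source other than correlation and volatility.

Section \ref{sec:tail} proves the criterion, together with the counting inequality on which all our results rest. Section \ref{sec:max} treats the largest eigenvalues, and Section \ref{sec:corr} compares volatility with correlation. Elementary facts are collected in the Appendix. We write $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ and $\lVert\cdot\rVert_1$ for the operator, Frobenius and trace norms. The letter $K$ denotes constants which may change from line to line and never depend on $T$ or on the level $E$.

\section{Spectral properties of a volatility matrix}\label{sec:tail}

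\begin{theorem}\label{t:main}
Let $H$ be a probability law on $[0,\infty)$ with unbounded support, and let $T/S\to y\in(0,\infty)$.
\begin{enumerate}
\item[(i)] If $H$ satisfies \eqref{e:U}, then every LSD $\mu$ of every weakly correlated sequence with $H_T\to H$ weakly satisfies $\omu(E)\sim y\oH(yE)$.
\item[(ii)] If $H$ has mean one and does not satisfy \eqref{e:U}, then there is an uncorrelated sequence with $H_T=H$ for which $\Exp\mu_\BA$ converges to a law $\mu$ with
\[
\limsup_{E\to\infty}\frac{\omu(E)}{y\oH(yE)}>1 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:rv}
Let $\mu$ be an LSD of a weakly correlated sequence with $H_T\to H$ weakly. Then $\omu$ is regularly varying if and only if $\oH$ is, and in that case \eqref{e:tail} holds.
\end{corollary}

\begin{remark}
An uncorrelated sequence with $H_T=H$ forces $H$ to have mean one, so this is only a normalisation. The examples in (ii) let the direction of a row depend on its volatility. We do not claim that \eqref{e:U} is necessary when the two are independent.
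\end{remark}

\begin{remark}
The rows in (i) need not be identically distributed, so one may condition on a volatility path. For example, let $\x_t=s_t\z_t$, where $(s_t)$ is stationary, ergodic and square integrable. Let the $\z_t$ be i.i.d., independent of $(s_t)$, with $\Exp\z_t\z_t^*=\BI$ and $\lVert\z_t\rVert^2/S\to1$ in probability. Then (i) applies with $H$ the law of $s_t^2$. Thus volatility clustering is allowed. Feedback from past returns to the volatility is not covered.
\end{remark}

We derive (i) from an inequality for matrices of finite size. Let $\bv_1,\dots,\bv_T$ be independent random vectors in $\R^S$. Put $r_t:=\lVert\bv_t\rVert^2$ and $\bu_t:=\bv_t/\lVert\bv_t\rVert$, with $\bu_t:=0$ if $\bv_t=0$. Let $N_{\BB}(x)$ denote the number of eigenvalues of a symmetric matrix $\BB$ in $(x,\infty)$. Define
\[
\BW:=\sum_t\bv_t\bv_t^*,\qquad N(x):=N_{\BW}(x),\qquad R(x):=\#\{t:r_t>x\},
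\]
\[
\BC_E:=\sum_t\Exp\big[\min(r_t,E)\,\bu_t\bu_t^*\big].
\]
The matrix $\BC_E$ is always finite, and $\BC_E\le\Exp\BW$ whenever $\Exp\BW$ exists.

\begin{theorem}\label{t:count}
There is an absolute constant $K_0\ge2$ with the following property. Let $0<\kappa\le E$ and $\lVert\BC_E\rVert\le\kappa$. Then
\begin{align}
\Exp\big(R(E)-N(E-s)\big)_+&\le\frac{\kappa E}{s^2}\,\Exp R(E)\qquad(0<s<E),\label{e:lower}\\
\Exp\big(N(E+4\sqrt{\kappa E})-R(E)\big)_+&\le\sum_t\Exp\,w_E(r_t).\label{e:upper}
\end{align}
Here $w_E$ vanishes outside $(0,E]$, and for $0<r\le E$ and $m=\lfloor E/r\rfloor$,
\begin{equation}\label{e:w}
w_E(r):=K_0^m\Big(\frac\kappa E\Big)^{m-1}\frac{\kappa E}{\kappa E+(E-mr)^2}.
\end{equation}
\end{theorem}

\begin{remark}
The dimension does not appear. The exponent of $\kappa/E$ in the matrix Chernoff bound is linear in $E/r$. In \eqref{e:w} it increases by a whole unit as soon as $E$ exceeds a multiple of $r$ by a fixed proportion. This rounding is the origin of the constant $\log 2$.
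\end{remark}

\subsection{Proof of Theorem \ref{t:count}}

We begin with a tail bound for the expected spectral projection in operator norm.

\begin{lemma}\label{l:operator}
Let $\BB=\sum_t\BY_t$ be a finite sum of independent positive semi-definite matrices with $\lVert\BY_t\rVert\le r$ and $\lVert\Exp\BB\rVert\le\kappa$. For every integer $j\ge0$ and every $x>(\sqrt\kappa+\sqrt{jr})^2$,
\begin{equation}\label{e:operator}
\big\lVert\Exp\,\one_{[x,\infty)}(\BB)\big\rVert\le\prod_{n=0}^{j}\frac{(n+1)\kappa r}{\big(x-(\sqrt\kappa+\sqrt{nr})^2\big)^2}.
\end{equation}
\end{lemma}

The proof uses the Hoeffding decomposition. The splitting of a multiplication operator into raising, lowering and preserving parts is standard in quantum probability \cite{Meyer}. The bound on the lowering part is of the kind used in \cite{HP}, and each step of the iteration is a $\sin\Theta$ estimate in the manner of \cite{DK}.

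\begin{proof}
Realise the $\BY_t$ on a product space $\Omega$, and let them act by multiplication on $L^2(\Omega;\R^S)$. Let $P_t$ be the orthogonal projection which integrates out the $t$th variable, and put $Q_t:=1-P_t$. The projections commute, so $\mathcal N:=\sum_tQ_t$ has non-negative integer eigenvalues. Let $\pi_n$ be the projection on $\{\mathcal N=n\}$, and $\Pi_n:=\pi_0+\dots+\pi_n$.

We have $P_t\BY_tP_t=(\Exp\BY_t)P_t\le\Exp\BY_t$, because constant matrices commute with $P_t$. Hence, for every $\psi$,
\begin{equation}\label{e:PQ}
\sum_t\lVert\BY_t^{1/2}P_t\psi\rVert^2\le\kappa\lVert\psi\rVert^2,\qquad
\sum_t\lVert\BY_t^{1/2}Q_t\psi\rVert^2\le r\langle\psi,\mathcal N\psi\rangle .
\end{equation}
Since $\langle\psi,\BB\psi\rangle=\sum_t\lVert\BY_t^{1/2}(P_t+Q_t)\psi\rVert^2$, the triangle inequality gives
\[
\lVert\Pi_n\BB\Pi_n\rVert\le(\sqrt\kappa+\sqrt{nr})^2 .
\]
The operator $\BY_t$ commutes with $\mathcal N-Q_t$. So $P_t\BY_tQ_t$ lowers $\mathcal N$ by one, $Q_t\BY_tP_t$ raises it by one, and $P_t\BY_tP_t$ and $Q_t\BY_tQ_t$ preserve it. It follows that $\Pi_n\BB(1-\Pi_n)=\sum_tP_t\BY_tQ_t\pi_{n+1}$. By \eqref{e:PQ} and the Cauchy--Schwarz inequality, this operator has norm at most $\sqrt{(n+1)\kappa r}$.

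Let $F:=\one_{[x,\infty)}(\BB)$. On the range of $F$ the inverse of $\BB$ has norm at most $1/x$. Therefore
\[
x\lVert\Pi_nF\rVert\le\lVert\Pi_n\BB F\rVert\le(\sqrt\kappa+\sqrt{nr})^2\lVert\Pi_nF\rVert+\sqrt{(n+1)\kappa r}\,\lVert\Pi_{n+1}F\rVert .
\]
Solve for $\lVert\Pi_nF\rVert$, iterate over $n=0,\dots,j$, and use $\lVert\Pi_{j+1}F\rVert\le1$. The range of $\Pi_0$ consists of the constant vectors, so $\lVert\Pi_0F\rVert^2=\lVert\Pi_0F\Pi_0\rVert=\lVert\Exp F\rVert$.
\end{proof}

Next we assign each eigenvalue above a level to one of the vectors. Order the indices by increasing $r_t$, breaking ties by $t$. Let $\BB_t$ be the sum of $\bv_{t'}\bv_{t'}^*$ over all $t'$ which precede $t$. For $x>0$,
\begin{equation}\label{e:telescope}
N(x)=\sum_t\xi_t(x),\qquad \xi_t(x):=N_{\BB_t+\bv_t\bv_t^*}(x)-N_{\BB_t}(x)\in\{0,1\}.
\end{equation}
If $r_t=0$ then $\xi_t=0$. Otherwise let $\rho_t$ be the spectral measure of $\BB_t$ at the unit vector $\bu_t$. By Lemma \ref{l:rankone}, for all but finitely many $x$,
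\begin{equation}\label{e:shift}
\xi_t(x)=1\iff r_t\int\frac{d\rho_t(b)}{x-b}>1 .
\end{equation}
Condition on $\bv_t$ and suppose that $r_t=r\le E$. Then $\bu_t$ is fixed, and $\BB_t$ is a sum of independent positive semi-definite matrices of norm at most $r$, with $\Exp[\BB_t\mid\bv_t]\le\BC_E$. So Lemma \ref{l:operator} bounds the tail of $\Exp[\rho_t\mid\bv_t]$. The integral in \eqref{e:shift} is singular, and we handle this by averaging over $x$.

\begin{lemma}\label{l:shift}
Let $E\ge1$, $\lVert\BC_E\rVert\le1$, and $\mathcal I:=[E+3\sqrt E,E+4\sqrt E]$. If $K_0$ is a large enough absolute constant, then on the event $0<r_t\le E$,
\[
\overline\xi_t:=\frac1{\sqrt E}\int_{\mathcal I}\Exp[\xi_t(x)\mid\bv_t]\,dx\le w_E(r_t),
\]
where $w_E$ is taken with $\kappa=1$.
\end{lemma}

\begin{proof}
All expectations are conditional on $\bv_t$. Write $r=r_t$, $\rho=\rho_t$ and $m=\lfloor E/r\rfloor$. For $n\le m$ we have $(1+\sqrt{nr})^2\le nr+3\sqrt E$. So for $0\le j\le m$ and $a>0$, Lemma \ref{l:operator} gives
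\begin{equation}\label{e:weak}
\Exp\,\rho\big([3\sqrt E+jr+a,\infty)\big)\le\frac{(j+1)r}{a^2}\prod_{n=0}^{j-1}\frac{n+1}{(j-n)^2r}=\frac{M_j}{a^2},
\end{equation}
where $M_j:=(j+1)r^{1-j}/j!$. Note that $rM_j\le2M_{j-1}$ for $j\ge1$.

We claim that for $1\le j\le m$ and $s:=E-jr$,
\begin{equation}\label{e:claim}
\frac r{\sqrt E}\le s\le2r\quad\Longrightarrow\quad\overline\xi_t\le\frac{176M_{j-1}}{s^2}.
\end{equation}
Put $c:=3\sqrt E+(j-1)r$ and $\zeta:=(b-c)_+$. For $x\in\mathcal I$ put $D:=x-c$, so that $D\ge r+s$. We have
\[
\frac1{x-b}\le\frac1{D-\zeta}=\frac1D\Big(1+\frac{\zeta}{D-\zeta}\Big),
\]
with equality if $b\ge c$. By \eqref{e:shift}, $\xi_t(x)=1$ therefore implies
\begin{equation}\label{e:three}
\int\frac{\zeta}{D-\zeta}\,d\rho>\frac sr .
\end{equation}
We split this integral into three parts.

The region $\zeta\le s/4$ contributes at most $s/(4r)$.

The region $s/4<\zeta\le r+s/2$ contributes at most
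\[
U:=\frac2r\int_{\zeta>s/4}\zeta\,d\rho+\frac{4r}s\,\rho(\zeta>r/2),
\]
as one sees by treating $\zeta\le r/2$ and $\zeta>r/2$ separately. The variable $U$ does not depend on $x$. By \eqref{e:weak}, $\Exp\rho(\zeta\ge a)\le M_{j-1}/a^2$, and hence $\Exp U\le32M_{j-1}/(rs)$. Markov's inequality gives $\Prob(U>s/(4r))\le128M_{j-1}/s^2$.

The region $\zeta>r+s/2$ contributes $\int(x-b)^{-1}d\tau(b)$, where $d\tau:=\zeta\one_{\{\zeta>r+s/2\}}d\rho$. By \eqref{e:weak}, $\Exp\rho(\zeta\ge r+a)\le M_j/a^2$, and hence
\[
\Exp\,\tau(\R)\le\Big(r+\frac s2\Big)\frac{4M_j}{s^2}+\frac{2M_j}s\le\frac{12rM_j}{s^2}\le\frac{24M_{j-1}}{s^2}.
\]
If $U\le s/(4r)$, then \eqref{e:three} forces this last contribution to exceed $s/(2r)$. By Boole's identity (Lemma \ref{l:boole}), the set of such $x$ has length $2r\tau(\R)/s$. Altogether
\[
\overline\xi_t\le\frac{128M_{j-1}}{s^2}+\frac{2r}{s\sqrt E}\cdot\frac{24M_{j-1}}{s^2},
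\]
which proves \eqref{e:claim}.

It remains to choose $j$. We use $E/(m+1)<r\le E/m$ and $(m+1)^{m-1}/(m-1)!\le e^{m+1}$. If $E-mr\ge\sqrt E$, take $j=m$. Then \eqref{e:claim} applies, and $M_{m-1}\le e^{m+1}E^{2-m}$ gives the result. If $E-mr<\sqrt E$, then $w_E(r)\ge K_0^mE^{1-m}/2$. For $m=1$ there is nothing to prove. For $m\ge2$ take $j=m-1$, so that $r\le s<2r$. Then \eqref{e:claim} applies, and $M_{m-2}/r^2\le m^2e^{m+1}E^{1-m}$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:count}]
By scaling we may assume $\kappa=1$. For $x\in\mathcal I$, \eqref{e:telescope} gives
\[
N(E+4\sqrt E)\le N(x)\le R(E)+\sum_t\xi_t(x)\one_{\{0<r_t\le E\}}.
\]
Averaging over $x\in\mathcal I$ and applying Lemma \ref{l:shift} proves \eqref{e:upper}.

For \eqref{e:lower}, note that $\BW\ge E\sum_{t:r_t>E}\bu_t\bu_t^*$. The right side has the same non-zero eigenvalues as the $R(E)\times R(E)$ Gram matrix $E\,\BI+\mathbf O$. Here $\mathbf O$ has zero diagonal and off-diagonal entries $E\langle\bu_t,\bu_{t'}\rangle$. At most $\lVert\mathbf O\rVert_F^2/s^2$ eigenvalues of $\mathbf O$ lie in $(-\infty,-s]$. By independence,
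\[
\Exp\lVert\mathbf O\rVert_F^2\le E\sum_t\Exp\big[\one_{\{r_t>E\}}\bu_t^*\BC_E\bu_t\big]\le E\,\Exp R(E).\qedhere
\]
\end{proof}

For power laws a cruder form is convenient. For a positive integer $p$ put
\[
\Phi_p(E):=\sum_t\Exp\min\big(1,(r_t/E)^p\big)=pE^{-p}\int_0^Ex^{p-1}\,\Exp R(x)\,dx .
\]

\begin{corollary}\label{c:power}
Let $\theta>1$. There are $K,\varepsilon_0>0$, depending only on $\theta$ and $p$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\lVert\BC_E\rVert\le\varepsilon E$ with $0<\varepsilon\le\varepsilon_0$, then
\[
\Exp\big(R(E)-N(E/\theta)\big)_++\Exp\big(N(\theta E)-R(E)\big)_+\le K\varepsilon\,\Phi_p(E).
\]
\item[(b)] If $\lVert\BC_E\rVert\le E$, then $\Exp N(\theta E)\le K\Phi_p(E)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The first term is bounded by \eqref{e:lower}. For the second, replace the vectors with $r_t>E$ by zero. This lowers $N$ by at most $R(E)$. Apply \eqref{e:upper} to the new vectors, at level $E':=\sqrt\theta E$ and with $\kappa=\varepsilon E$. For small $\varepsilon_0$ we have $E'+4\sqrt{\kappa E'}\le\theta E$ and $K_0\varepsilon\le1/2$. For $r\le E$ and $m=\lfloor E'/r\rfloor$ we then have $w_{E'}(r)\le K\varepsilon2^{-m}$; when $m=1$ this uses $E'-r\ge(\sqrt\theta-1)E$. Since $r/E>1/(m+1)$, we get $w_{E'}(r)\le K\varepsilon(r/E)^p$.

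(b) Write $\theta=1+3\delta$, and average \eqref{e:telescope} over $x\in[(1+2\delta)E,\theta E]$. Let $c>0$ be small in terms of $\delta$ and $p$. If $r_t>cE$, use $\xi_t\le1$. If $0<r_t\le cE$, the part $b<(1+\delta)E$ of the integral in \eqref{e:shift} is at most $1/(2r_t)$. By Lemma \ref{l:boole}, the set of $x$ in our interval with $\xi_t(x)=1$ has length at most $2r_t\,\rho_t([(1+\delta)E,\infty))$. By Lemma \ref{l:operator} with $\kappa=E$ and $j=p-1$, the conditional expectation of this length is at most $KE(r_t/E)^p$.
\end{proof}

\subsection{Derivation of the tail when \eqref{e:U} holds}\label{sec:suff}

From here to the end of Section \ref{sec:max} we take $\bv_t=\x_t/\sqrt S$, so that
\begin{equation}\label{e:norm}
\BW=\frac{\X^*\X}S=\frac TS\BA,\qquad r_t=\sigma_t^2 .
\end{equation}
For a weakly correlated sequence fix $\kappa\ge1$ with $\lVert\Exp\BW\rVert\le\kappa$ for all $T$. If $\mu$ is an LSD, put $G(E):=\omu(E/y)$. This is the limiting spectral tail of $\BW$, and \eqref{e:tail} says that $G\sim y\oH$.

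\begin{lemma}\label{l:U}
If $H$ has unbounded support and satisfies \eqref{e:U}, then for each fixed $a\in\R$, as $E\to\infty$,
\[
\oH(E+a\sqrt E)\sim\oH(E),\qquad\int w_E\,dH=o\big(\oH(E)\big).
\]
\end{lemma}

The first property is known as square-root insensitivity \cite{JMZ}.

\begin{proof}
For $a>0$ and large $E$ we have $\oH(E-a\sqrt E)-\oH(E)\le(1+a^2)J(E)$. Using this at $E$ and at $E+a\sqrt E$ gives the first claim for both signs.

The range $\lfloor E/r\rfloor=m$ lies in $(E/(2m),E/m]$, and on it
\[
\frac{\kappa E}{\kappa E+(E-mr)^2}\le\kappa\,\frac{E/m}{E/m+(E/m-r)^2}.
\]
Therefore
\begin{equation}\label{e:series}
\int w_E\,dH\le\sum_{m\ge1}(K_0\kappa)^mE^{1-m}J(E/m).
\end{equation}
By \eqref{e:U} and $J\le1$, there is $L\ge1$ with $J\le L\oH$ on $(0,\infty)$. The kernel in $J(x)$ is at least $(1+x/4)^{-1}$, so
\begin{equation}\label{e:double}
\oH(x/2)\le\oH(x)+(1+x/4)J(x).
\end{equation}
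For $E\ge1$ and $x\le E$ the right side is at most $3LE\,\oH(x)$. Iterating,
\[
\oH(E/m)\le(3LE)^{\lceil\log_2m\rceil}\,\oH(E).
\]
For $m\le3$ we have $\lceil\log_2m\rceil=m-1$ and $J(E/m)=o(\oH(E/m))$. So the first three terms of \eqref{e:series} are $o(\oH(E))$. For $m\ge4$ we have $m-1-\lceil\log_2m\rceil\ge m/5$. So the remaining terms add up to at most $L\oH(E)\sum_{m\ge4}(3LK_0\kappa)^mE^{-m/5}=o(\oH(E))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
For $E>K_0\kappa$ the function $w_E$ is bounded on $[0,\infty)$ and continuous off the points $E/m$. Fix $a>0$. Divide \eqref{e:lower} and \eqref{e:upper} by $S$ and pass to the limit along the subsequence which defines $\mu$. For all large $E$ outside a countable set, we obtain
\[
G(E-a\sqrt E)\ge\Big(1-\frac\kappa{a^2}\Big)y\oH(E),\qquad
G(E+4\sqrt{\kappa E})\le y\oH(E)+y\int w_E\,dH .
\]
By Lemma \ref{l:U} and the monotonicity of $G$, all limit points of $G/(y\oH)$ at infinity lie in $[1-\kappa/a^2,1]$. Now let $a\to\infty$.
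\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rv}]
If $\oH$ is regularly varying, it satisfies \eqref{e:U} by Lemma \ref{l:examples}, and Theorem \ref{t:main}(i) applies. Conversely, let $G$ be regularly varying with index $-\beta$. Fix $\theta>1$ and an integer $p>\beta$. For large $E$ outside a countable set, \eqref{e:lower} and Corollary \ref{c:power}(a) give in the limit
\[
\Big(1-\frac KE\Big)y\oH(E)\le G(E/\theta),\qquad
G(\theta E)\le y\oH(E)+KE^{-p-1}\int_0^Ex^{p-1}\oH(x)\,dx .
\]
The first inequality shows that $\oH=O(G)$. By Lemma \ref{l:karamata}, the last term of the second is then $o(G(E))$. So all limit points of $y\oH/G$ lie in $[\theta^{-\beta},\theta^\beta]$. Now let $\theta\downarrow1$.
\end{proof}

\subsection{Construction of a heavier tail when \eqref{e:U} fails}\label{sec:nec}

The example is a direct sum of many small elliptical models. Let $H$ have mean one. Partition $(0,\infty)$ into countably many Borel sets $I$, called classes, and discard those of $H$-measure zero. Give each class a positive integer $d_I$, and put
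\[
p_I:=H(I),\qquad q_I:=\int_Ir\,dH(r),\qquad n_I:=\lfloor q_IS/d_I\rfloor .
\]
Since $\sum_Iq_I=1$, we can reserve for each class $n_I$ coordinate subspaces of dimension $d_I$, all mutually orthogonal. We call them cells. There remain $S':=S-\sum_In_Id_I$ spare coordinates.

A row is generated as follows. Draw $\sigma^2$ from $H$. If $\sigma^2=0$, the row is zero. If $\sigma^2\in I$, choose each cell of $I$ with probability $d_I/(q_IS)$, and choose the span of the spare coordinates with the remaining probability. The row is uniform on the sphere of radius $\sigma\sqrt S$ in the chosen subspace.

The row has mean zero and volatility law $H$. Its covariance is block diagonal with scalar blocks. The block of a cell of $I$ has trace $Sq_I\cdot d_I/(q_IS)=d_I$. The total trace is $S$, so the spare block has trace $S'$. Hence the covariance is exactly $\BI$, and i.i.d.\ rows of this kind form an uncorrelated sequence.

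Suppose that the classes and the $d_I$ do not depend on $T$. Then $n_Id_I/S\to q_I$ and $S'/S\to0$. The number of rows in a cell of $I$ converges in law to a Poisson variable with mean $\Lambda_I:=yp_Id_I/q_I$. It follows that
\begin{equation}\label{e:mixture}
\Exp\mu_\BW\to\sum_Iq_I\mu_I .
\end{equation}
Here $\mu_I$ is the expected spectral measure of a sum of a Poisson$(\Lambda_I)$ number of independent matrices $r\,\bu\bu^*$, where $r$ has law $H(\cdot\mid I)$ and $\bu$ is independent of $r$ and uniform on the unit sphere of $\R^{d_I}$.

\begin{proof}[Proof of Theorem \ref{t:main}(ii)]
Choose $\delta>0$ and levels $E_k$ with $E_1\ge4$, $E_{k+1}\ge4E_k$ and $J(E_k)\ge\delta\oH(E_k)$. For $E=E_k$, let $i_*$ be the largest integer with $4^{i_*}\le E$. Cut $(E/2,E]$ into the classes
\[
(E-2^{-i}E,\ E-2^{-i-1}E]\quad(1\le i<i_*),\qquad(E-2^{-i_*}E,\ E],
\]
and give the $i$th of them the dimension $d_I:=(2^i-1)^2\le E$. On this class the kernel of $J(E)$ is at most $4^{i+1}/E\le16d_I/E$. The points of $(0,\infty)$ outside all the intervals $(E_k/2,E_k]$ form one more class $I_0$, with $d_{I_0}=1$.

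By \eqref{e:mixture}, $G(E)=\sum_Iq_I\omu_I(E)$. Fix $E=E_k$ with $k$ large. We bound three groups of terms from below.

\emph{Classes in $(E/2,E]$.} For independent uniform unit vectors in $\R^d$ we have $\Prob(|\langle\bu,\bu'\rangle|\ge d^{-1/2})\ge c_0$, with $c_0>0$ independent of $d$. Indeed, the probability is positive for each $d$ and has a positive limit. Two rows with such an overlap in a cell of the $i$th class produce an eigenvalue larger than
\[
(E-2^{-i}E)\Big(1+\frac1{2^i-1}\Big)=E .
\]
Since $E/2<q_I/p_I\le E$, we have $yd_I/E\le\Lambda_I\le2y$. Therefore
\[
q_I\omu_I(E)\ge\frac{q_I}{d_I}\cdot c_0\,e^{-2y}\frac{\Lambda_I^2}2=\frac{c_0e^{-2y}}2\,yp_I\Lambda_I\ge\frac{c_0y^2e^{-2y}}2\cdot\frac{p_Id_I}E .
\]
These classes together contribute at least $c_1yJ(E)$, where $c_1>0$ depends only on $y$.

\emph{Classes in $(E_l/2,E_l]$ with $l>k$.} Such a class $I$ lies in $(2E,\infty)$. Apply \eqref{e:lower}, at level $2E$ with $s=E/2$ and $\kappa=T/S$, to the projections of the rows on the cells of $I$. In the limit this gives $q_I\omu_I(E)\ge(1-8y/E)\,yp_I$.

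\emph{The class $I_0$, if it is present.} One row with $\sigma_t^2>E$ in a cell is enough to produce an eigenvalue above $E$. With $h:=H(I_0\cap(E,\infty))$, this gives
\[
q_{I_0}\omu_{I_0}(E)\ge q_{I_0}\big(1-e^{-yh/q_{I_0}}\big)=(1-o(1))\,yh .
\]

The last two groups account for all the mass of $H$ above $E$. Thus $G(E_k)\ge(1+c_1\delta-o(1))\,y\oH(E_k)$ as $k\to\infty$.
\end{proof}

\section{Statistics of the largest eigenvalues}\label{sec:max}

In this section the rows are i.i.d., and we keep the normalisation \eqref{e:norm}. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\X^*\X/S$, and let $\sigma_{(1)}^2\ge\sigma_{(2)}^2\ge\dots$ be the ordered squared volatilities. Note that $\lambda_1\ge\sigma_{(1)}^2$ always.

\begin{theorem}\label{t:power}
Let $\alpha>0$, and let $\oH$ be regularly varying with index $-\alpha/2$. Suppose that the rows are i.i.d.\ and that $\oH_T(x)/\oH(x)\to1$ as $\min(T,x)\to\infty$. Suppose also that for some $L,\gamma>0$,
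\begin{equation}\label{e:clip}
\lVert\BC_E\rVert\le LE^{1-\gamma}\qquad\text{for all $T$ and all $E\ge1$.}
\end{equation}
Then for every sequence of positive integers $k_T=o(T)$,
\[
\max_{k\le k_T}\Big|\frac{\lambda_k}{\sigma_{(k)}^2}-1\Big|\to0\quad\text{in probability.}
\]
In particular, if $T\oH(a_T)\to1$, then $\Prob(\lambda_1\le xa_T)\to\exp(-x^{-\alpha/2})$ for all $x>0$.
\end{theorem}

\begin{remark}
Every weakly correlated sequence satisfies \eqref{e:clip} with $\gamma=1$. The theorem also applies to the EVM with any tail exponent $\alpha>0$ and noise with all moments. There $\sigma_t^2=s_t^2\chi$, where $\chi:=\lVert\z_t\rVert^2/S\to1$ in every $L^p$, so the condition on $H_T$ follows from Potter's bound (Lemma \ref{l:karamata}). Splitting according to whether $\chi\ge1/2$ gives
\[
\lVert\BC_E\rVert\le\big(2T/S+T\,\Prob(\chi<1/2)\big)\,\Exp\min(s_t^2,E),
\]
which yields \eqref{e:clip} for $0<\gamma<\min(1,\alpha/2)$.
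\end{remark}

\begin{theorem}\label{t:lognormal}
Consider weakly correlated sequences with i.i.d.\ rows and $H_T=H$, where $H$ has unbounded support.
\begin{enumerate}
\item[(i)] If $H$ satisfies \eqref{e:U}, then for every such sequence and every fixed $k$,
\[
\sup_x\big|\Prob(\lambda_k\le x)-\Prob(\sigma_{(k)}^2\le x)\big|\to0 .
\]
\item[(ii)] Let $\log\sigma_t^2$ be normal with mean $-v/2$ and variance $v>0$, and put
\[
\vartheta(v):=\max_{m=1,2,\dots}me^{-(m-1)v}.
\]
For every such sequence and every $\varepsilon>0$ we have $\Prob(\lambda_1/\sigma_{(1)}^2>\vartheta(v)+\varepsilon)\to0$. There is an uncorrelated sequence with this volatility law for which $\lambda_1/\sigma_{(1)}^2\to\vartheta(v)$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
For $v>\log2$, part (i) and Lemma \ref{l:examples} show that $\lambda_1$ has the same Gumbel fluctuations as $\sigma_{(1)}^2$, whatever the dependence. For $v<\log2$ we have $\vartheta(v)>1$, so even the first order of $\lambda_1$ is not universal.
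\end{remark}

\subsection{Proof of Theorem \ref{t:power}}

Fix $\theta>1$ and an integer $p>\alpha/2$, and put $n(E):=T\oH_T(E)$. All estimates below hold when $T$ and $E$ exceed a constant. We have $\oH_T\le K\oH$ on $(0,\infty)$, so Lemma \ref{l:karamata} gives $\Phi_p(E)\le Kn(E)$. Let
\[
\Delta:=\big(R(E)-N(E/\theta)\big)_++\big(N(\theta E)-R(E)\big)_+,\qquad d:=E^{-\gamma/2}n(E).
\]
By Corollary \ref{c:power}(a) and Markov's inequality, $\Prob(\Delta>d)\le KE^{-\gamma/2}$.

If $d<1$, then $\Delta\le d$ means $\Delta=0$. If $d\ge1$, consider the binomial variables $R(E/\theta)-R(E)$ and $R(E)-R(\theta E)$. By regular variation their means are at least $n(E)/K\ge2d$. By Chebyshev's inequality both are at least $d$, except with probability $K/n(E)\le KE^{-\gamma/2}$. In either case,
\begin{equation}\label{e:sandwich}
R(\theta E)\le N(E/\theta)\quad\text{and}\quad N(\theta E)\le R(E/\theta)
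\end{equation}
with probability at least $1-KE^{-\gamma/2}$.

The error is summable over $E=\theta^j$, $j\in\mathbb N$. So \eqref{e:sandwich} holds at all such levels above a large $E_0$, with probability at least $1-KE_0^{-\gamma/2}$. On this event, $\theta^{-3}\le\lambda_k/\sigma_{(k)}^2\le\theta^3$ for every $k$ with $\sigma_{(k)}^2>\theta^2E_0$. The variable $R(\theta^2E_0)$ is binomial with mean of order $T$, so with probability tending to one this includes all $k\le k_T$. Let $T\to\infty$, then $E_0\to\infty$, then $\theta\downarrow1$. The Fr\'echet law follows from $n(xa_T)\to x^{-\alpha/2}$. \qed

\subsection{Proof of Theorem \ref{t:lognormal}}

(i) For $a>0$ put $E_-:=E-4\sqrt{\kappa E}$ and $E_+:=E+a\sqrt E$. Then
\[
|N(E)-R(E)|\le\big(N(E)-R(E_-)\big)_++\big(R(E_+)-N(E)\big)_++R(E_-)-R(E_+).
\]
Apply \eqref{e:upper} at level $E_-$, \eqref{e:lower} at level $E_+$, and Lemma \ref{l:U}. Since $a$ is arbitrary,
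\begin{equation}\label{e:L1}
\lim_{E\to\infty}\ \sup_T\frac{\Exp|N(E)-R(E)|}{T\oH(E)}=0 .
\end{equation}
Fix $M>0$ and let $x_T:=\inf\{x:T\oH(x)\le M\}$. Then $x_T\to\infty$, and $T\oH(x_T)\to M$ by Lemma \ref{l:U}. By \eqref{e:L1}, $\Prob(N(x)\ne R(x))\to0$ uniformly in $x\ge x_T$. For $x<x_T$, both probabilities in the statement are at most $\Prob(R(x_T)<k)+o(1)$. This converges to $\Prob(\mathrm{Poisson}(M)<k)$, which is small for large $M$.

(ii) Let $a=a_T$ solve $T\oH(a)=1$. By \eqref{e:ln}, $T\oH(ca)$ tends to $0$ for $c>1$ and to $\infty$ for $0<c<1$. Hence $\sigma_{(1)}^2/a\to1$ in probability.

\emph{Upper bound.} Fix $c>\vartheta(v)$ and $\varepsilon\in(0,1)$, and put $E:=ca/(1-\varepsilon)$. Consider $r$ with $\lfloor E/r\rfloor=m$. We always have $w_E(r)\le K^mE^{1-m}$. If $r\le ca/m$, then $E-mr\ge\varepsilon E$, so $w_E(r)\le K^mE^{-m}$; in this case we still have $r>ca/(m+1)$. So \eqref{e:upper} gives
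\[
\Prob\big(\lambda_1>E+4\sqrt{\kappa E}\big)\le\sum_{m\ge1}K^ma^{1-m}\,T\oH(ca/m).
\]
By \eqref{e:ln}, $T\oH(ca/m)\le(Lca)^{(\log m)/v}a^{-(\log c)/v}$. The $m$th term is therefore at most $K^ma^{-e_m}$, where
\[
e_m:=m-1-\frac{\log(m/c)}v .
\]
The choice of $c$ makes every $e_m$ positive, and $e_m/m\to1$. So $\inf_me_m/m>0$ and the series tends to zero. Let $c\downarrow\vartheta(v)$ and $\varepsilon\downarrow0$.

\emph{Attainment.} If $\vartheta(v)=1$, any uncorrelated sequence will do. Otherwise let $m\ge2$ attain the maximum, and fix $1<c<\vartheta(v)$. Use the construction of Section \ref{sec:nec} with the two classes $I=(ca/m,\infty)$ and $(0,ca/m]$, both with cells of dimension one. The first inequality in \eqref{e:ln} gives
\[
Tp_I\ge(ca/m)^{\log(m/c)/v}.
\]
It also gives $\oH(bx)\le b^{-2}\oH(x)$ for $b\ge1$ and large $x$, so $q_I/p_I$ is of order $a$. Thus the number of cells of $I$ is of order $aTp_I$. Each receives a binomial number of rows with mean of order $1/a$. The expected number of cells of $I$ with at least $m$ rows is therefore at least
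\[
K^{-1}Tp_I\,a^{1-m}\ge K^{-1}a^{\log(m/c)/v-(m-1)}\to\infty .
\]
Multinomial occupation numbers are negatively associated \cite{JP}, so the variance of this count is at most its mean. With probability tending to one there is such a cell, and then $\lambda_1>ca$. Finally, let $c=c_T$ increase to $\vartheta(v)$ sufficiently slowly, and combine with the upper bound. \qed

\section{Comparison of volatility and correlation}\label{sec:corr}

Large eigenvalues of market data also come from true correlations, for instance within sectors. We now let the population matrix $\BC:=\Exp\BA$ have a heavy spectral tail of its own.

\begin{theorem}\label{t:corr}
Let the rows be independent. Suppose that $H_T\to H$ and $\mu_\BC\to\nu$ weakly, and that both sequences of laws are uniformly integrable. Put $V(E):=y\oH(yE)$, and suppose that
\[
g:=\onu+V
\]
is regularly varying with index $-\beta<-1$. Then every LSD $\mu$ satisfies
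\[
0<\liminf_{E\to\infty}\frac{\omu(E)}{g(E)}\le\limsup_{E\to\infty}\frac{\omu(E)}{g(E)}<\infty .
\]
If $\onu=o(V)$ or $V=o(\onu)$, then $\omu\sim g$.
\end{theorem}

\begin{remark}
Uniform integrability of $\mu_\BC$ excludes a market mode of order $S$, which is also removed from the data in \cite{MM}. The comparison up to constants is close to the noncommutative Rosenthal inequalities \cite{JX,DPPS}. The main point here is the exact asymptotic in the two dominant cases. We do not determine the constant when the two tails are comparable.
\end{remark}

\begin{proof}
Here we take $\bv_t=\x_t/\sqrt T$, so that $\BW=\BA$ and $\Exp R(E)/S\to V(E)$. Inequalities between limiting tails are first obtained for $E$ outside a countable set, which is enough by monotonicity. Fix $\theta>1$, an integer $p>\beta$ and a small $\varepsilon>0$. Limits are taken in the order $T\to\infty$, $E\to\infty$, $\varepsilon\downarrow0$, $\theta\downarrow1$. By Lemma \ref{l:karamata}, the function $\phi(E):=\lim_T\Phi_p(E)/S$ is $O(g)$, and it is $o(g)$ if $V=o(g)$. Let $\BP_x$ be the spectral projection of $\BC$ on $[0,x]$.

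\emph{Upper bounds.} By interlacing, on $(0,\infty)$,
\[
N_{\BP_x\BA\BP_x}\le N_\BA\le N_{\BP_x\BA\BP_x}+N_\BC(x).
\]
The vectors $\BP_x\bv_t$ are independent and no longer than $\bv_t$, and $\lVert\Exp\BP_x\BA\BP_x\rVert\le x$. Corollary \ref{c:power}(b) with $x=E$, and Corollary \ref{c:power}(a) with $x=\varepsilon E$, give
\[
\omu(\theta E)\le\onu(E)+K\phi(E),\qquad\omu(\theta E)\le\onu(\varepsilon E)+V(E)+K\varepsilon\phi(E),
\]
where $K$ does not depend on $\varepsilon$. The first inequality shows that $\omu=O(g)$, and that $\limsup\omu/g\le1$ if $V=o(\onu)$. The second shows that $\limsup\omu/g\le1$ if $\onu=o(V)$.

\emph{Lower bound when $\onu=o(V)$.} Let $\BP=\BP_{\varepsilon E}$. The expected number of $t$ with $\lVert(\BI-\BP)\bv_t\rVert^2>(\theta-1)E$ is at most $\Tr[\BC(\BI-\BP)]/((\theta-1)E)$. Every other $t$ with $r_t>\theta E$ has $\lVert\BP\bv_t\rVert^2>E$. So Corollary \ref{c:power}(a) and uniform integrability give
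\[
\omu(E/\theta)\ge V(\theta E)-\frac1{(\theta-1)E}\int_{(\varepsilon E,\infty)}x\,d\nu(x)-K\varepsilon\phi(E).
\]
The middle term is $o(g(E))$ by Lemma \ref{l:karamata}. Hence $\liminf\omu/g\ge1$.

\emph{Lower bound when $V=o(\onu)$.} Let $\mathbf Q:=\BI-\BP_{\theta E}$, with rank $n$. Let $\BD$ equal $(\theta E)^{1/2}\BC^{-1/2}$ on the range of $\mathbf Q$ and zero on its complement. Then $\lVert\BD\rVert\le1$ and $\Exp\BD\BA\BD=\theta E\,\mathbf Q$, so
\[
N_\BA(E)\ge N_{\BD\BA\BD}(E)\ge n-\frac{\lVert\BD(\BA-\BC)\BD\rVert_1}{(\theta-1)E}.
\]
Split $\BA$ according to whether $r_t\le\varepsilon E$, and centre both parts. After conjugation by $\BD$, the first part has rank at most $n$ and expected squared Frobenius norm at most $\varepsilon E\cdot\theta En$. Therefore
\[
\Exp\lVert\BD(\BA-\BC)\BD\rVert_1\le nE\sqrt{\theta\varepsilon}+2\sum_t\Exp\big[r_t\one_{\{r_t>\varepsilon E\}}\big].
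\]
By uniform integrability and Lemma \ref{l:karamata}, the last sum divided by $SE$ has a limit which is $o(g(E))$. Thus $\omu(E)\ge\big(1-\sqrt{\theta\varepsilon}/(\theta-1)\big)\onu(\theta E)-o(g(E))$, and again $\liminf\omu/g\ge1$.

\emph{Lower bound in general.} The map $\BB\mapsto\Tr\BB_+$ is convex, subadditive and monotone. Splitting $\BA$ according to whether $r_t\le L$ gives, for $L,M>0$,
\[
\Exp\Tr(\BA-2M)_+\le\sum_t\Exp\big[r_t\one_{\{r_t>L\}}\big]+\Tr(\BC-M)_++\frac{TL^2}M .
\]
So the laws $\Exp\mu_\BA$ are uniformly integrable. By Jensen's inequality, $\Exp\Tr(\BA-E)_+\ge\Tr(\BC-E)_+$. Also $\Tr(\BA-E)_+\ge\sum_t(r_t-E)_+$, because the $r_t$ are the diagonal entries of $\X\X^*/T$. In the limit,
\[
\int_E^\infty\omu\ \ge\ \frac12\int_E^\infty g\ \sim\ \frac{Eg(E)}{2(\beta-1)}.
\]
Since $\omu=O(g)$ and $\beta>1$, we can fix $M$ so large that $\int_{ME}^\infty\omu\le\frac14\int_E^\infty g$ for all large $E$. Then $ME\,\omu(E)\ge\int_E^{ME}\omu\ge\frac14\int_E^\infty g$, which completes the proof.
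\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{l:rankone}
Let $\BB$ be symmetric, $\bu$ a unit vector and $r>0$, and suppose that $x$ is not an eigenvalue of $\BB$. Then $N_{\BB+r\bu\bu^*}(x)-N_\BB(x)$ equals $1$ if $r\,\bu^*(x-\BB)^{-1}\bu>1$, and $0$ otherwise.
\end{lemma}

\begin{proof}
Count the positive eigenvalues of $\left(\begin{smallmatrix}\BB-x&\bu\\ \bu^*&-1/r\end{smallmatrix}\right)$ by taking the Schur complement of each diagonal block in turn. The two complements are $\BB+r\bu\bu^*-x$ and $\bu^*(x-\BB)^{-1}\bu-1/r$.
\end{proof}

\begin{lemma}[Boole \cite{Boole}]\label{l:boole}
Let $\tau$ be a positive measure with finite support, and let $a>0$. The set $\{x:\int(x-b)^{-1}d\tau(b)>a\}$ has length $\tau(\R)/a$.
\end{lemma}

\begin{proof}
The set is the disjoint union of the intervals $(b_i,x_i)$, where the $b_i$ are the atoms and the $x_i$ are the points at which the integral equals $a$. Clearing denominators and comparing coefficients gives $\sum x_i=\sum b_i+\tau(\R)/a$.
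\end{proof}

\begin{lemma}[Potter and Karamata; {\cite[Theorems 1.5.6 and 1.5.11]{BGT}}]\label{l:karamata}
Let $g$ be positive, bounded, non-increasing and regularly varying with index $-\beta$, and let $p>\beta$. Then $g(x/b)\le K\max(1,b^p)\,g(x)$ for all $b>0$ and all large $x$. Moreover, as $E\to\infty$,
\[
\int_0^Ex^{p-1}g(x)\,dx\sim\frac{E^pg(E)}{p-\beta},\qquad\text{and, if $\beta>1$,}\qquad\int_E^\infty g(x)\,dx\sim\frac{Eg(E)}{\beta-1}.
\]
Consequently, if a bounded measurable $f\ge0$ is $O(g)$ or $o(g)$, then the same integrals of $f$ are, respectively, $O$ or $o$ of the right sides.
\end{lemma}

\begin{lemma}\label{l:examples}
Every $H$ with regularly varying tail satisfies \eqref{e:U}. Now let $H$ be the law of $e^Y$, where $Y$ is normal with mean $-v/2$ and variance $v$, and put $L:=e^{v/2+\sqrt v}$. Then for $x,b\ge1$,
\begin{equation}\label{e:ln}
\oH(bx)\le x^{-(\log b)/v}\,\oH(x),\qquad\oH(x/b)\le(Lx)^{(\log b)/v}\,\oH(x),
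\end{equation}
and $H$ satisfies \eqref{e:U} if and only if $v>\log2$.
\end{lemma}

\begin{proof}
For $0<\varepsilon<1/2$ we have $J(E)\le\oH((1-\varepsilon)E)-\oH(E)+\oH(E/2)/(\varepsilon^2E)$. This proves the first claim.

The hazard rate of the standard normal law is increasing, and lies between $u$ and $u+1$ at $u\ge0$. Take $u=(\log x+v/2)/\sqrt v$, and integrate the hazard rate over an interval of length $(\log b)/\sqrt v$ to the right or to the left of $u$. This gives \eqref{e:ln}.

If $v\le\log2$, then \eqref{e:ln} gives $\oH(E/2)\ge(E/2)\oH(E)$ for $E\ge2$. By \eqref{e:double}, which holds for every $H$, this is incompatible with \eqref{e:U}. If $v>\log2$, split the integral $J(E)$ at $E-E^{3/4}$ and at $(1-\varepsilon)E$. By \eqref{e:ln},
\[
\frac{J(E)}{\oH(E)}\le\Big((LE)^{KE^{-1/4}}-1\Big)+E^{-1/2}(LE)^{-\log(1-\varepsilon)/v}+\frac{(LE)^{(\log2)/v}}{\varepsilon^2E}.
\]
For small fixed $\varepsilon$ all three terms tend to zero.
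\end{proof}

\end{document}
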